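# Reverse I-MMSE Inequalities and the Lowest Causal MMSE of Linear Plants with Nonlinear Controllers and Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In white Gaussian noise, the total information rate of a discrete-time control or filtering system lies between half the causal and half the prediction minimum mean-square error (MMSE) of the channel input. We ask how far the lower bound can fall when the plant is linear but the controller or sensor is not. The initial state is assumed to have finite variance and differential entropy. We prove that a causal perturbation of a linear law, of average power $\delta$, changes the square root of the average causal MMSE by at most $\sqrt\delta$.

For detectable unstable time-invariant systems without poles on the unit circle, this constant is optimal when many copies are operated jointly. For such systems with a scalar channel, we give the whole trade-off among $\delta$, causal MMSE and information rate in closed form, again tight for many copies. In that limit, a vanishing causal MMSE costs exactly twice the minimum stabilizing power. For a single such loop, we find exactly when the linear-quadratic regulator stays optimal under a causal-MMSE penalty, and we attain the factor two for first-order plants as the pole tends to one.

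## I. Introduction

Unstable dynamics impose limits that no controller or filter can avoid. For a linear time-invariant (LTI) plant, many of them are governed by Bode's integral $\Lambda=\sum_{|\lambda_j|>1}\log|\lambda_j|$. It bounds the information rate in a stabilizing loop from below [2]. For a single input in unit-variance noise, it also fixes the minimum stabilizing power $e^{2\Lambda}-1$ [3]. Recent work extends information-rate bounds to nonlinear observations [4] and nonlinear control [5].

The I-MMSE relationships turn information into estimation error. In continuous time, information equals half the integrated causal MMSE [6]. In discrete time, Guo, Shamai and Verdú [7] proved a two-sided bound, and Wan, Li, Hovakimyan and Voulgaris [1] extended it to feedback channels:
$$\tfrac12\bar c\le \bar I\le\tfrac12\bar p. \tag{1}$$
Here $\bar I$ is the total information rate, and $\bar c$ and $\bar p$ are the average causal and prediction MMSEs. Instability therefore bounds $\bar p$ from below, but (1) gives no such bound on $\bar c$. In [1], a lower bound on $\bar c$ is available only when the two errors are related analytically, as in the Kalman filter. For nonlinear controllers, $\bar c/2$ enters the bounds of [1, Corollaries 3.7 and 3.12] with no guarantee on its size.

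The closest earlier work concerns one time step. Perturbing a Gaussian signal to make it easier to estimate is Witsenhausen's problem [8]. Grover and Sahai [9] attacked its vector version with dirty-paper coding. Grover, Wagner and Sahai [10] improved the converse, added a message and solved the zero-error case; see also [11]. Lu and Li [12] use tail perturbations to test the optimality of linear strategies. These converses start from a Gaussian signal of prescribed variance. In a loop, the conditional law of the state is generally non-Gaussian, and its shape and variance depend on all earlier actions.

We handle this with an exact balance for the deviation of the optimal filter from the Kalman update. The contributions are as follows.

**(C1)** We prove a dimension-free and horizon-free Lipschitz bound for the causal MMSE around linear Gaussian inputs, with or without feedback (Theorem 2.2). For unstable LTI signals we reverse (1), bounding $\bar I$ from above by $\bar c$ and the perturbation power (Theorem 2.3). With many copies, these bounds are tight at $\bar c=0$ in general, and everywhere for scalar channels (Theorem 2.4).

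**(C2)** For single-input unstable LTI plants without poles on the unit circle, we obtain the many-copy trade-off between quadratic cost and causal MMSE (Proposition 3.2). For one loop, its initial slope is exact (Proposition 3.3), and its endpoint is approached by slow first-order plants (Proposition 3.4).

**(C3)** We derive the corresponding limits for nonlinear sensors (Theorem 4.1 and Proposition 4.2).

Section II treats the channel, Sections III and IV treat control and filtering, and Section V concludes. The constructions are in the appendices.

*Notations:* Logarithms are natural, $|x|_\Omega^2=x^\top\Omega x$, and $t_+=\max\{t,0\}$. For a sum $f_n$ over times $0,\dots,n-1$, we write $\bar f=\limsup_n f_n/n$.

## II. Preliminaries and Problem Formulation

This section recalls two tools and then proves the channel inequalities used in the rest of the paper.

### A. Information Theory and Lattices

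Nonnegativity of relative entropy gives, for a random vector $V$ and any $\Sigma\succ0$,
$$2h(V)\le\log\det(2\pi\Sigma)+\mathbb E|V|^2_{\Sigma^{-1}}. \tag{2}$$
We also need lattices that are good for both covering and Gaussian coding.

**Lemma 2.1 (See [13]).** *For each $v<1$ there are lattices $\mathcal L_N\subset\mathbb R^N$ with covering radius $\sqrt N$ and cell volume $(2\pi e)^{N/2}e^{-o(N)}$, such that an $\mathcal N(0,vI)$ vector leaves the Voronoi cell with probability exponentially small in $N$.*

Since the cell is convex, the same lattices work for smaller variances.

### B. Perturbed Gaussian Channel

Consider the channel
$$Y_i=\Phi_i+W_i,\qquad \Phi_i=H_iX+D_i(M,Y_0^{i-1})\in\mathbb R^s. \tag{3}$$
The matrices $H_i$ are deterministic and $X\in\mathbb R^m$. The message is $M=(X,C)$, where $C$ is any further randomness. The perturbations $D_i$ are measurable functions.

**(A1)** The $W_i$ are i.i.d. $\mathcal N(0,I)$ and independent of $M$. The variables $X$ and $D_i$ have finite second moments, and $h(X)>-\infty$.

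Let $I_n=I(M;Y_0^{n-1})$ and
$$c_n=\sum_{i<n}\mathbb E\big|\Phi_i-\mathbb E[\Phi_i|Y_0^{i}]\big|^2,\quad p_n=\sum_{i<n}\mathbb E\big|\Phi_i-\mathbb E[\Phi_i|Y_0^{i-1}]\big|^2,\quad \delta_n=\sum_{i<n}\mathbb E|D_i|^2 .$$
Fix $P_0\succ0$, and let $\kappa<\infty$ be the relative entropy of the law of $X$ from $\mathcal N(\mathbb EX,P_0)$. The Kalman filter for this Gaussian prior and $D=0$ has
$$P_{i+1}^{-1}=P_i^{-1}+H_i^\top H_i,\qquad R_i=I+H_iP_iH_i^\top,\qquad K_i=P_{i+1}H_i^\top. \tag{4}$$
Its total causal MMSE is $c_n^\circ=\sum_{i<n}\operatorname{tr}(H_iK_i)=\sum_{i<n}\operatorname{tr}(I-R_i^{-1})$.

**Theorem 2.2.** *Under (A1), for every $n$,*
$$\big|\sqrt{c_n}-\sqrt{c_n^\circ}\big|\le\sqrt{\delta_n+2\kappa}. \tag{5}$$

**Proof.** Let $x_i$, $d_i$ and $y_i$ be $X$, $D_i$ and $Y_i$ minus their conditional means given $Y_0^{i-1}$. Then $y_i=H_ix_i+d_i+W_i$. The optimal filter's update $\xi_i=x_i-x_{i+1}$ is a function of $Y_0^i$. Define
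$$\zeta_i=\xi_i-K_iy_i,\quad \mu_n=\sum_{i<n}\mathbb E|\zeta_i|^2_{P_{i+1}^{-1}},\quad e_i=\mathbb E|x_i|^2_{P_i^{-1}},\quad q_i=\mathbb E|y_i|^2_{R_i^{-1}} .$$

We first derive the balance. Since $x_{i+1}$ is orthogonal to all functions of $Y_0^i$,
$$e_{i+1}=e_i-\mathbb E|\xi_i|^2_{P_i^{-1}}+\mathbb E|H_ix_{i+1}|^2. \tag{6}$$
Both sides of $W_i+d_i=(y_i-H_i\xi_i)-H_ix_{i+1}$ are sums of two orthogonal terms. Hence
$$s+\mathbb E|d_i|^2=\mathbb E|y_i-H_i\xi_i|^2+\mathbb E|H_ix_{i+1}|^2 .$$
Completing the square gives
$$|y_i-H_i\xi_i|^2+|\xi_i|^2_{P_i^{-1}}=|y_i|^2_{R_i^{-1}}+|\zeta_i|^2_{P_{i+1}^{-1}} .$$
Combining these three identities and summing over $i$,
$$\mu_n+\sum_{i<n}(q_i-s)+e_n-e_0=\sum_{i<n}\mathbb E|d_i|^2\le\delta_n. \tag{7}$$

Next we bound the information in two ways. We have $I_n\le\sum_{i<n}[h(y_i)-h(W_i)]$ and $I_n\ge I(X;Y_0^{n-1})\ge h(X)-h(x_n)$. Also $2h(X)=\log\det(2\pi P_0)+e_0-2\kappa$. By (2),
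$$\log\frac{\det P_0}{\det P_n}+e_0-e_n-2\kappa\le 2I_n\le\sum_{i<n}(\log\det R_i+q_i-s).$$
The determinants cancel, because $\det R_i=\det P_i/\det P_{i+1}$. Substitution in (7) gives
$$\mu_n\le\delta_n+2\kappa. \tag{8}$$

Finally, let $\tilde W_i$ and $\tilde D_i$ be $W_i$ and $D_i$ minus their conditional means given $Y_0^i$. The causal MMSE at time $i$ is $\mathbb E|\tilde W_i|^2$, and $H_ix_{i+1}=-\tilde W_i-\tilde D_i$. Since $W_i$ is independent of $x_i$ and $\mathbb E[y_iW_i^\top]=I$,
$$\mathbb E[W_i^\top H_i\zeta_i]=\mathbb E|\tilde W_i|^2+\mathbb E[\tilde W_i^\top D_i]-\operatorname{tr}(H_iK_i).$$
Moreover, $\mathbb E|H_i^\top W_i|^2_{P_{i+1}}=\operatorname{tr}(H_iK_i)$. Summing and applying the Cauchy–Schwarz inequality,
$$|c_n-c_n^\circ|\le\sqrt{c_n^\circ\mu_n}+\sqrt{c_n\delta_n}. \tag{9}$$
By (8), the right side is at most $(\sqrt{c_n^\circ}+\sqrt{c_n})\sqrt{\delta_n+2\kappa}$, which proves (5). ∎

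No stability or stationarity is needed, because the terminal error $e_n$ cancels. The lower bound on $c_n$ is the substantive direction, since it applies to every nonlinear estimator.

### C. Reverse I-MMSE Inequalities

We now specialize to signals generated by unstable LTI dynamics.

**(A2)** $H_i=GA^i$, all eigenvalues of $A$ have modulus greater than one, $(A,G)$ is observable, and $\bar\delta<\infty$.

Let $\Lambda=\log|\det A|$ and $P^{-1}=\sum_{j\ge1}(GA^{-j})^\top GA^{-j}$, so that
$$A^\top P^{-1}A=P^{-1}+G^\top G. \tag{10}$$
With $P_0=P$, every $R_i$ equals $R=I+GPG^\top$, and $\det R=e^{2\Lambda}$. The linear causal MMSE per step is $c^\circ=\operatorname{tr}(I-R^{-1})$.

Call the channel *balanced* if $GPG^\top=\eta I$. Scalar channels, and parallel copies of one scalar channel, are balanced. In this case
$$\eta=e^{2\Lambda/s}-1,\qquad \rho:=\frac{\eta}{1+\eta}=\frac{c^\circ}{s}.$$
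Define
$$\Gamma(\delta,c)=\delta+(1+\eta)\max_{0\le t\le\sqrt{\min\{c,\rho\}}}\Big(t+\sqrt{\delta(\rho-t^2)}\Big)^2,$$
$$F(\delta)=\left(\frac{\sqrt{\rho-(1-\rho)\delta}-\delta}{1+\delta}\right)^2\ \text{ for }\delta\le\rho,\qquad F(\delta)=0\ \text{ for }\delta\ge\rho. \tag{11}$$

**Theorem 2.3.** *Assume (A1) and (A2).*

*(a) We have $\liminf_n I(X;Y_0^{n-1})/n\ge\Lambda$, and*
$$\Lambda\le\bar I\le\Lambda+\frac s2\log\left(1+\frac{\bar\delta}{s}-\frac{\big(c^\circ-\bar c-\sqrt{\bar c\,\bar\delta}\big)_+^2}{s\,c^\circ}\right). \tag{12}$$

*(b) If the channel is balanced, then*
$$\eta\le e^{2\bar I/s}-1\le\bar p/s\le\Gamma(\bar\delta/s,\bar c/s). \tag{13}$$
*Moreover, $\Gamma(\delta,c)\ge\eta$ if and only if $c\ge F(\delta)$, and*
$$\bar c/s\ge F(\bar\delta/s)\ge\rho-(1+\sqrt\rho)^2\,\bar\delta/s. \tag{14}$$

**Proof.** (a) By (7), $e_n\le e_0+ns+\delta_n=O(n)$. Also $\det P_n=e^{-2n\Lambda}\det P$. Applying (2) to $x_n$ with $\Sigma=nP_n$ gives $I(X;Y_0^{n-1})\ge n\Lambda-O(\log n)$.

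Applying (2) to $y_i$ with $\Sigma=\beta R$, where $\beta=\sum_{i<n}q_i/(ns)$, gives $2I_n\le2n\Lambda+ns\log\beta$. By (7), $ns\beta\le ns+\delta_n+e_0-\mu_n$. Bounding $\mu_n$ from below by (9) proves (12).

(b) The first inequality in (13) follows from (a). The second follows from the bound just used, because now $\beta=(1+p_n/(ns))/(1+\eta)$.

For the third, $H_iP_iH_i^\top=\eta I$ implies $|H_i\xi_i|^2\le\eta|\xi_i|^2_{P_i^{-1}}$. Since $\mathbb E|H_ix_i|^2=\mathbb E|H_ix_{i+1}|^2+\mathbb E|H_i\xi_i|^2$, summing (6) gives
$$\sum_{i<n}\mathbb E|H_ix_i|^2\le(1+\eta)\sum_{i<n}\mathbb E|H_ix_{i+1}|^2+\eta e_0. \tag{15}$$

Give random sequences the inner product $\langle f,g\rangle=(ns)^{-1}\sum_{i<n}\mathbb E f_i^\top g_i$. The map $(\mathsf Qf)_i=f_i-\mathbb E[f_i|Y_0^i]$ is an orthogonal projection. For $z=(H_ix_i)$, $d=(d_i)$ and $w=(W_i)$,
$$\|w\|=1,\qquad w\perp z,d,\qquad \mathsf Q(z+d+w)=0 .$$
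These vectors are bounded in $n$, by (15) and $\|\mathsf Qz\|\le1+\|d\|$.

Take a subsequence along which $p_n/n\to\bar p$ and the Gram matrix of $z,d,w,\mathsf Qz,\mathsf Qd,\mathsf Qw$ converges. Realize the limit in a Euclidean space, with $\mathsf Q$ the projection onto the span of the last three vectors. The relations above persist. Writing $\delta=\bar\delta/s$ and $c=\bar c/s$, we also have
$$\|z+d\|^2=\bar p/s,\quad\|d\|^2\le\delta,\quad\|\mathsf Qw\|^2\le c,\quad\|\mathsf Qz\|^2\ge(1-\rho)\|z\|^2 .$$

If $z=0$, then $\bar p/s\le\delta\le\Gamma(\delta,c)$. Otherwise let $\hat z=z/\|z\|$ and $u=\mathsf Qz/\|\mathsf Qz\|$, and write $z+d=b\hat z+d'$ with $d'\perp\hat z$. Then $\|d'\|^2\le\delta$, $\langle u,\hat z\rangle\ge\sqrt{1-\rho}$, and $t:=|\langle u,w\rangle|\le\sqrt c$.

The vectors $\hat z,w,d'$ are mutually orthogonal. Bessel's inequality therefore gives $t^2\le\rho$ and $\langle u,d'\rangle^2\le\delta(\rho-t^2)$. Since $u\perp z+d+w$,
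$$|b|\sqrt{1-\rho}\le t+\sqrt{\delta(\rho-t^2)} .$$
Thus $\bar p/s=b^2+\|d'\|^2\le\Gamma(\delta,c)$.

It remains to solve $\Gamma\ge\eta$. For $\delta\ge\rho$, the choice $t=0$ suffices. For $\delta<\rho$, define angles in $[0,\pi/2]$ by
$$t=\sqrt\rho\cos\vartheta,\qquad\tan\varphi=\sqrt\delta,\qquad\sqrt\rho\sin\psi=\sin\varphi .$$
Then $\varphi+\psi<\pi/2$, and $t$ gives a value at least $\eta$ exactly when $|\vartheta-\varphi|\le\psi$. The least admissible $t^2$ is $\rho\cos^2(\varphi+\psi)=F(\delta)$. Finally,
$$\rho-F(\delta)\le\rho(\sin\varphi+\sin\psi)^2\le(1+\sqrt\rho)^2\delta .$$
For $\delta\ge\rho$, the last inequality of (14) is trivial. ∎

Inequality (13) replaces the analytic relation between $\bar p$ and $\bar c$ that [1] requires. The next theorem shows that it cannot be improved uniformly in the dimension. By *$N$ copies* we mean the channel with matrices $A\otimes I_N$ and $G\otimes I_N$, with any initial law satisfying (A1). The bounds above, stated per copy, do not depend on $N$.

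**Theorem 2.4.** *Let $(A,G)$ be as in (A2) and let $\varepsilon>0$. For all large $N$, the $N$-copy channel admits bounded perturbations that use no feedback and achieve the following.*

*(a) For any given $\delta\ge c^\circ$,*
$$\frac{\bar\delta}N\le\delta+\varepsilon,\qquad\frac{\bar c}N\le\varepsilon,\qquad\frac{\bar I}N\ge\Lambda+\frac s2\log\Big(1+\frac{\delta-c^\circ}s\Big)-\varepsilon .$$

*(b) If the channel is balanced, then for any given $\delta\ge0$ and $c\ge F(\delta)$,*
$$\frac{\bar\delta}{Ns}\le\delta+\varepsilon,\qquad\frac{\bar c}{Ns}\le c+\varepsilon,\qquad\frac{\bar I}{Ns}\ge\frac12\log\big(1+\Gamma(\delta,c)\big)-\varepsilon .$$

*Here $C$ is a stream of messages independent of $X$. The bounds on $\bar\delta$ and $\bar c$ can also be met without $C$.*

**Proof.** See Appendix A. ∎

Thus the power needed to remove the causal MMSE equals the linear causal MMSE $c^\circ$ itself. In particular, the constant in (5) is optimal for copies of every such $(A,G)$.

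Along the curve $c=F(\delta)$, inequality (13) holds $\bar I$ and $\bar p$ at their linear values while $\bar c$ falls to zero. Hence no positive dimension-free lower bound on $\bar c$ can depend on $\bar I$ and $\bar p$ alone.

## III. Discrete-Time Control Trade-offs

We model the control loop as channel (3), first for time-varying plants and then for LTI plants.

### A. General Linear Plants and Trade-offs

Following [1], consider
$$X_{i+1}=A_iX_i+B_iE_i,\qquad E_i=U_i(E_0^{i-1},C,X_0)+W_i. \tag{16}$$
Fix gains $G_i$ and put $D_i=U_i-G_iX_i$. We assume (A1) with $X=X_0$. In this section $\bar c$ and $\bar p$ refer to estimating $U_i$ from $E$, and $\bar I$ is the information rate between $(C,X_0)$ and $E$.

**Theorem 3.1.** *Let $\bar c^{\,\circ}$ be the average causal MMSE under the linear law $U_i=G_iX_i$. Every controller in (16) that satisfies (A1) obeys*
$$\big|\sqrt{\bar c}-\sqrt{\bar c^{\,\circ}}\big|\le\sqrt{\bar\delta}.$$

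**Proof.** We have $G_iX_i=H_iX_0+k_i$, where $H_i=G_iA_{i-1}\cdots A_0$ and $k_i$ is linear in $E_0^{i-1}$. The outputs $Y_i=E_i-k_i$ generate the same filtration as $E$ and satisfy (3). The MMSEs and the information are unchanged. Divide (5) by $\sqrt n$ and let $n\to\infty$. The case $D=0$ identifies $\limsup_n c_n^\circ/n$ with $\bar c^{\,\circ}$. ∎

This bounds the causal-MMSE term of [1, Corollaries 3.7 and 3.12] on both sides without solving a nonlinear filtering problem. No exponential dichotomy is required.

### B. Control Trade-offs in LTI Systems

**(A3)** The plant is LTI, $A$ has no eigenvalue on the unit circle, $\Lambda>0$, and $A+BG$ is stable.

Under (A3), the antistable part $(A_u,G_u)$ is observable. The stable modes add $G_sA_s^iX_0^s$ to the channel input. This term has finite total energy, so moving it into or out of $D_i$ changes no time average. Also, $\sup_i\mathbb E|D_i|^2<\infty$ implies mean-square stability. Theorems 2.3 and 2.4 therefore apply to (16) with $(A_u,G_u)$, and the controllers they provide are stabilizing.

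Now let $(A,B)$ be stabilizable with one input. For $Q\succeq0$, consider
$$J=\limsup_n\frac1n\sum_{i<n}\mathbb E\big[X_i^\top QX_i+U_i^2\big].$$
Let $\Pi$ be the stabilizing solution of the control Riccati equation, $G$ the linear-quadratic regulator (LQR) gain, and $J_0=B^\top\Pi B$. Here $\eta=e^{2\Lambda}-1$ and $\rho=1-e^{-2\Lambda}$.

**Proposition 3.2.** *For a single-input plant under (A1) and (A3), every mean-square stabilizing controller satisfies*
$$\bar c\ge F\Big(\frac{J-J_0}{1+J_0}\Big). \tag{17}$$
*The same holds per copy when $N$ copies are controlled jointly, and every point of this curve is approached as $N\to\infty$. For $Q=0$, the curve reaches zero exactly at $J=2(e^{2\Lambda}-1)$.*

**Proof.** The Riccati equation gives
$$\mathbb E\big[X_i^\top QX_i+U_i^2+|X_{i+1}|_\Pi^2-|X_i|_\Pi^2\big]=J_0+(1+J_0)\mathbb ED_i^2 .$$
By mean-square stability, $J=J_0+(1+J_0)\bar\delta$, also per copy. Apply (14) and Theorem 2.4(b). For $Q=0$ we have $J_0=\eta$ by [3], so $\bar\delta=\rho$ means $J=2\eta$. ∎

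The function $F$ depends on the plant only through $\Lambda$, whatever its order. For the plant $A=1.5$, $B=1$ of [1, Appendix A], the minimum power is $1.25$ and the linear causal MMSE is $0.556$. The bound (17) is $0.088$ at power $1.875$ and vanishes at power $2.5$.

### C. Control Trade-offs in a Single Loop

Two features of (17) are sharp without any copies.

**Proposition 3.3.** *In the setting of Proposition 3.2, let $N=1$ and $\theta\ge0$. The LQR minimizes $J+\theta\bar c$ among all mean-square stabilizing controllers if and only if*
$$\theta\le\frac{1+J_0}{\big(1+\sqrt{1-e^{-2\Lambda}}\big)^2}.$$

**Proof.** The LQR has $\bar c=\rho$. By (14),
$$J+\theta\bar c\ge J_0+\theta\rho+\big[1+J_0-\theta(1+\sqrt\rho)^2\big]\bar\delta ,$$
which proves sufficiency. For every $k<(1+\sqrt\rho)^2$, Appendix B constructs a stabilizing controller with $\bar c<\rho-k\bar\delta$. Above the threshold, take $k=(1+J_0)/\theta$. ∎

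**Proposition 3.4.** *For the single scalar plant $X_{i+1}=e^\Lambda X_i+E_i$ with $Q=0$ and (A1), there are mean-square stabilizing controllers with*
$$J\le(2+o(1))(e^{2\Lambda}-1),\qquad\bar c=o(\Lambda)\qquad(\Lambda\downarrow0).$$
*The factor $2$ cannot be lowered.*

**Proof.** Appendix C gives $\bar\delta\le(2+o(1))\Lambda$ and $\bar c=o(\Lambda)$. Conversely, $\bar c=o(\Lambda)$ forces $\bar\delta\ge(1-o(1))\rho$ by Theorem 3.1. Both claims follow from $J=\eta+(1+\eta)\bar\delta$ and $\eta\sim\rho\sim2\Lambda$. ∎

The limit $\Lambda\downarrow0$ corresponds to sampling a continuous-time plant ever faster. Linear loops then recover Duncan's identity, since $\rho/(2\Lambda)\to1$. With 3 dB more power, the ratio $\bar c/(2\bar I)$ can instead tend to zero.

## IV. Discrete-Time Filtering Limits

The same inequalities limit what a nonlinear sensor can gain over a linear one.

### A. General Linear Plants and Limits

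Consider
$$X_{i+1}=A_iX_i+B_iV_i,\qquad Y_i=h_i(X_i)+W_i, \tag{18}$$
where $X_0$, $V$ and $W$ are independent. Put $D_i=h_i(X_i)-G_iX_i$, and assume (A1) with $X=X_0$ and $C=V$. Now $\bar c$ is the average causal MMSE of the noise-free output $h_i(X_i)$.

**Theorem 4.1.** *Let the $V_i$ be i.i.d. standard Gaussian, and let $\bar c^{\,\circ}$ be the average causal MMSE for the linear sensor $G_iX_i$. Then $|\sqrt{\bar c}-\sqrt{\bar c^{\,\circ}}|\le\sqrt{\bar\delta}$.*

**Proof.** Apply Theorem 2.2 with $X=(X_0,V_0,\dots,V_{n-1})$ and reference covariance $\operatorname{diag}(P_0,I)$. Then $\kappa$ does not depend on $n$. Pass to the limit as in Theorem 3.1. ∎

### B. Filtering Limits in LTI Systems

For LTI plants, the noise-free value $c^\circ$ gives a bound for all process noises at once.

**Proposition 4.2.** *Let (18) have constant $A$ with $\Lambda>0$ and no eigenvalue on the unit circle, and let $(A,G)$ be detectable. Define $c^\circ$ from $(A_u,G_u)$. For any square-integrable process noise and any sensors with $\bar\delta<\infty$,*
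$$\sqrt{\bar c}\ge\sqrt{c^\circ}-\sqrt{\bar\delta}.$$
*In the balanced case, also $\bar c\ge sF(\bar\delta/s)$. When $V=0$, time-varying sensors acting on many copies approach $(\bar\delta,\bar c)=(c^\circ,0)$ per copy. In the balanced case they approach the whole curve.*

**Proof.** Reveal $V$ to the estimator, which can only lower $\bar c$, and subtract its linear contribution from the outputs. Since $V$ is independent of $(X_0,W)$, the proofs of Theorems 2.2 and 2.3 hold with $V$ added to every conditioning. Stable modes are treated as in Section III-B.

When $V=0$, the message-free inputs of Theorem 2.4 are functions of $X_0^u=A_u^{-i}X_i^u$. They are therefore of the form $h_i(X_i)$. ∎

## V. Conclusion and Discussion

For linear plants, the mean-square distance from a linear law controls the causal MMSE and allows the I-MMSE sandwich to be reversed. For unstable LTI plants without poles on the unit circle, the bounds are exact with many copies: at zero causal MMSE in general, and everywhere in the balanced case.

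We have not determined the interior of the trade-off for unbalanced channels, or the whole curve for a fixed number of copies. Nonlinear plants are not covered.

## Appendix A: Proof of Theorem 2.4

We describe linear Gaussian schemes in which auxiliary variables are revealed to the estimator, and then implement them with dithered lattices. Decoding an auxiliary codeword is the dirty-paper idea used in [9], [10]. The comparison of lattice errors with Gaussian variables follows [14]. In the appendices, $X_i=A^iX$.

### 1) From Gaussian designs to lattice schemes

A *design* of length $L$ treats $X$ as an arbitrary fixed vector and consists of the following.

- Finitely many scalars $T_j=\tau_j+\nu_j$. The $\nu_j\sim\mathcal N(0,\Delta_j)$ are independent of each other and of $W$. Each $\tau_j$ is linear in $(X,\nu_1,\dots,\nu_{j-1})$.
- Perturbations $D_0,\dots,D_{L-1}$ that are linear in $\nu$ alone.
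- Nondecreasing times $i(j)<L$, and linear estimates $\hat T_j$ of $T_j$ from $Y_0^{i(j)}$ and $T_1,\dots,T_{j-1}$.
- Linear estimates $\hat W_i$ of $W_i$ from $Y_0^i$ and those $T_j$ with $i(j)\le i$.

All estimation errors must be linear in $(\nu,W)$ alone, and $v_j:=\mathbb E(T_j-\hat T_j)^2$ must lie in $(0,\Delta_j)$. Set
$$\delta^*=\frac1L\sum_i\mathbb E|D_i|^2,\qquad c^*=\frac1L\sum_i\mathbb E|W_i-\hat W_i|^2,\qquad r^*=\frac1{2L}\sum_j\log\frac{\Delta_j}{v_j}.$$

**Lemma A.1.** *Given a design and $\varepsilon>0$, for all large $N$ there are bounded perturbations of the $N$-copy channel, using no feedback, with*
$$\bar\delta/N\le\delta^*+\varepsilon,\qquad\bar c/N\le c^*+\varepsilon,\qquad\bar I/N\ge\Lambda+r^*-\varepsilon .$$

**Proof.** Take $\mathcal L_N$ from Lemma 2.1 with $v=\max_jv_j/\Delta_j$. Choose $v_j'\in(v_j,\Delta_j)$ and $0\le r_j<\frac12\log(\Delta_j/v_j')$. For each $j$, draw $\lceil e^{Nr_j}\rceil$ independent uniform translates of $\sqrt{\Delta_j}\mathcal L_N$. A uniform message selects one translate for each $j$.

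Replace every scalar of the design by a vector in $\mathbb R^N$, keeping all linear coefficients. Let $T_j$ be the point of the selected translate nearest to $\tau_j$, and put $\nu_j=T_j-\tau_j$.

Whatever $X$ is, the $\nu_j$ are independent, uniform on their Voronoi cells, and independent of $W$. On such a cell, the $\mathcal N(0,\Delta_jI)$ density is at least $(2\pi e\Delta_j)^{-N/2}$. So every event determined by $(\nu,W)$ has probability at most $e^{o(N)}$ times its probability in the Gaussian design. With probability tending to one, therefore:

- each $T_j-\hat T_j$ lies inside the corresponding Voronoi cell, and $|T_j-\hat T_j|^2\le Nv_j'$;
- each $|D_i|^2/N$ and $|W_i-\hat W_i|^2/N$ is within any fixed tolerance of its design value.

Here the estimates use the true earlier auxiliaries. The unselected translates are independent of $\hat T_j$. The probability that one of them comes within $\sqrt{Nv_j'}$ of $\hat T_j$ is at most
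$$e^{Nr_j+o(N)}(v_j'/\Delta_j)^{N/2}\to0 .$$

The actual decoder proceeds in the order of $j$. It forms each estimate from its earlier decisions and selects the nearest point in the union of the translates. By induction, it recovers every $T_j$ and the message with probability tending to one.

Each decision is within $\sqrt{N\Delta_j}$ of the estimate used. By induction again, even after a wrong decision all errors are at most a constant times $\sqrt N+|W_0^{L-1}|$. Also $|D_i|=O(\sqrt N)$. The normalized costs thus converge in $L^1$ to their design values, uniformly in $X$.

Use this scheme on consecutive blocks of length $L$, with independent messages. In each block, add the error probability and the $L^1$ deviations of the two costs. Averaged over the translates, this sum tends to zero uniformly over blocks. For each block, fix translates for which it is at most its average. This gives the bounds on $\bar\delta$ and $\bar c$.

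Since $C$ and $X$ are independent, $I_n\ge I(C;Y_0^{n-1})+I(X;Y_0^{n-1})$. Fano's inequality bounds the first term, and Theorem 2.3(a) bounds the second. Taking each $r_j$ near $\frac12\log(\Delta_j/v_j)$ gives the bound on $\bar I$. Taking $r_j=0$ instead removes the message. ∎

### 2) Initialization

For any $\Sigma\succ0$, a design can reach a state error with law $\mathcal N(0,\Sigma)$ in $3m$ steps.

Set $D_i=0$ for the first $m$ steps. By observability, these outputs give linear estimates of $X_0,\dots,X_{3m}$ with errors linear in $W$. Introduce $2m$ auxiliaries as the coordinates of
$$T=X_{3m}+\nu,\qquad T'=\Sigma^{-1/2}\nu+\nu',\qquad \nu\sim\mathcal N(0,\Delta I),\quad\nu'\sim\mathcal N(0,I).$$
In the next $2m$ steps, send the coordinates of $\nu$ and $\nu'$ one at a time in the first coordinate of $D_i$, multiplied by a gain $g$. They can then be estimated with errors of order $1/g$.

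For large $g$ and $\Delta$, the conditions $v_j<\Delta_j$ hold at time $3m-1$. The estimate $\hat X_{3m}=T-\Sigma^{1/2}T'$ has error $\Sigma^{1/2}\nu'$, as required. Use $\hat W_i=0$ during this phase. Its cost does not depend on $L$, so it is negligible as $L\to\infty$.

It remains to give a step that preserves the law of the error $x=X_i-\hat X_i$.

### 3) Proof of (a)

By increasing $\delta$ slightly, assume $\beta:=1+(\delta-c^\circ)/s>1$. Put
$$K=PG^\top R^{-1},\qquad\Sigma_u=\beta R-I\succ0,\qquad\Sigma=\sum_{j\ge0}A^{-j}K\Sigma_uK^\top(A^{-j})^\top .$$
By (10), the same series with $R$ in place of $\Sigma_u$ sums to $P$. Hence $\Sigma\succ0$.

Let $u\sim\mathcal N(0,\Sigma_u)$ and $x'\sim\mathcal N(0,\Sigma)$ be independent. Then $x=Ku+A^{-1}x'$ has law $\mathcal N(0,\Sigma)$, and
$$I(u;x)=\Lambda,\qquad I(u;u+W_i)=\Lambda+\tfrac s2\log\beta .$$
Given the current error $x$, draw $u$ from this conditional law. Set $D_i=u-Gx$ and $\hat X_{i+1}=A(\hat X_i+Ku)$. The next error is $x'$. The estimator sees $y=Y_i-G\hat X_i=u+W_i$, so revealing $u$ determines $W_i$ exactly.

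We have $D_i=R^{-1}u-GA^{-1}x'$ and $K^\top P^{-1}K=R^{-1}-R^{-2}$. The series for $P^{-1}$ then gives
$$\mathbb E|D_i|^2=\operatorname{tr}\big[\Sigma_u(R^{-2}+K^\top P^{-1}K)\big]=\operatorname{tr}(\Sigma_uR^{-1})=\delta .$$

To reveal $u$ through scalars, note that $\det\operatorname{Cov}(u|x)/\det\operatorname{Cov}(u|y)=\beta^s$. Thus $\beta$ lies between the extreme generalized eigenvalues of these two matrices. Some linear functional $T_1$ of $u$ therefore has $\operatorname{Var}(T_1|x)=\beta\operatorname{Var}(T_1|y)$. After conditioning on $T_1$, the determinant ratio is $\beta^{s-1}$. Induction gives linear coordinates $T_1,\dots,T_s$ of $u$ with
$$\operatorname{Var}(T_j|x,T_1^{j-1})=\beta\operatorname{Var}(T_j|y,T_1^{j-1}).$$
This is the equal-diagonal triangularization of [15].

Take $\tau_j=\mathbb E[T_j|x,T_1^{j-1}]$ and $\hat T_j=\mathbb E[T_j|y,T_1^{j-1}]$. Then $\Delta_j/v_j=\beta$, and $x$ and $D_i$ remain linear in $\nu$ alone. As $L\to\infty$, we get $(\delta^*,c^*,r^*)\to(\delta,0,\frac s2\log\beta)$. Lemma A.1 proves (a).

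### 4) Proof of (b)

By increasing $\delta$ slightly, assume $\delta>0$ and $\Gamma:=\Gamma(\delta,c)>\eta$. Let $t$ attain the maximum defining $\Gamma$, and put
$$b=t+\sqrt{\delta(\rho-t^2)},\qquad\sigma=b^2/\rho,\qquad\alpha=1-t/b .$$
Then $(1-\alpha)^2+\alpha^2/\delta=1/\sigma$. Take $\Sigma=\sigma P$ and
$$D_i=\nu\sim\mathcal N(0,\delta I),\qquad T=\alpha GX_i+\nu .$$
With $z=Gx\sim\mathcal N(0,\sigma\eta I)$, the centered observations are $y=z+\nu+W_i$ and $\tilde T=\alpha z+\nu$.

The pair $\tilde T$ and $y-\tilde T=(1-\alpha)z+W_i$ is equivalent to one measurement of $z$ in noise of variance $\sigma$. By (10), the Kalman update returns the next error to $\mathcal N(0,\sigma P)$. It leaves variance $\sigma\rho$ in each coordinate of $z$. Each coordinate of $W_i$ therefore has error variance $(1-\alpha)^2\sigma\rho=t^2\le c$.

In each coordinate, $\operatorname{Var}y=1+\delta+\sigma\eta=1+\Gamma$ and $\det\operatorname{Cov}(\tilde T,y)=\delta(1+\eta)$. Hence
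$$\operatorname{Var}(\tilde T|y)=\delta\,\frac{1+\eta}{1+\Gamma}<\delta .$$
As $L\to\infty$, we get $(\delta^*,c^*,\Lambda+r^*)\to(s\delta,\,st^2,\,\frac s2\log(1+\Gamma))$. Lemma A.1 proves (b). ∎

## Appendix B: Construction for Proposition 3.3

We perturb the input on a tail event, as is done for the static problem in [12]. Here we must also account for the effect on all later errors.

Work with the antistable part, and put $a=e^\Lambda$ and $S=\sqrt\rho$, so that $S^2+a^{-2}=1$. Choose coordinates with $P=I$ and $G=aS\,\mathbf e_1^\top$. By (10), $A=O\operatorname{diag}(a,1,\dots,1)$ with $O$ orthogonal.

An observer keeps $\hat X_i$, and feedback makes its error $x_i=X_i-\hat X_i$ known to the controller. Let $v$ be the first coordinate of $x_i$. The observer computes
$$y=(Y_i-G\hat X_i)/a=Sv+(D_i+W_i)/a ,$$
forms estimates $(\hat v,\hat W)$, and sets $\hat X_{i+1}=A(\hat X_i+\hat v\,\mathbf e_1)$. Define
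$$\Psi_i=(W_i-\hat W)^2-\rho+a^{-2}\big(|x_{i+1}|^2-|x_i|^2\big)=(W_i-\hat W)^2+(v-\hat v)^2-a^{-2}v^2-\rho .$$
If $x_i$ has bounded second moments, then $\bar c\le\rho+\limsup_n n^{-1}\sum_{i<n}\mathbb E\Psi_i$.

An *ordinary step* uses $D_i=0$ and $(\hat v,\hat W)=(Sy,y/a)$. Then $\Psi_i$ equals
$$\Psi^0=(v/a-SW_i)^2-a^{-2}v^2-\rho ,$$
which has mean zero whatever the law of $v$. The error obeys $x_{i+1}=A^{-\top}x_i-SO\mathbf e_1W_i$. This recursion is stable, with invariant law $\mathcal N(0,I)$.

A *special step*, with parameters $\epsilon,\gamma>0$, uses
$$D_i=a(1+2\epsilon-S)\gamma\,\mathbf 1\{v>\gamma\}.$$
The observer takes $(\hat v,\hat W)=(\gamma,0)$ if $y>(1+\epsilon)\gamma$, and $(Sy,y/a)$ otherwise.

Suppose first that $v\sim\mathcal N(0,1)$. Put $q=\mathbb P(v>\gamma)$ and let $\gamma\to\infty$. A missed event requires $v>\gamma$ and $W_i\le-a\epsilon\gamma$. A false alarm requires the standard normal variable $Sv+W_i/a$ to exceed $(1+\epsilon)\gamma$. Since $|\Psi_i-\Psi^0|=O(\gamma^2+v^2+W_i^2)$, both cases contribute $o(q)$ to $\mathbb E\Psi_i$.

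On a correct detection, $\Psi_i-\Psi^0=W_i^2+(v-\gamma)^2-(v/a-SW_i)^2$. In the remaining case, $\Psi_i=\Psi^0$. Therefore
$$\mathbb E\Psi_i=-q\big(a^{-2}\gamma^2+O(1)\big),\qquad\mathbb ED_i^2=qa^2(1+2\epsilon-S)^2\gamma^2 .$$
The ratio $-\mathbb E\Psi_i/\mathbb ED_i^2$ tends to $(1-S^2)^2/(1+2\epsilon-S)^2$. This limit tends to $(1+S)^2$ as $\epsilon\to0$. Fix $\epsilon$ and $\gamma$ so that the ratio exceeds $k$.

Now take one special step after every $L$ ordinary steps. A special step has $|x_{i+1}|\le\mathrm{const}\cdot(1+|x_i|+|W_i|)$, while $\|A^{-L}\|\to0$. For large $L$, the second moments of $x_i$ are thus bounded uniformly in $i$ and $L$.

At special times, $x_i$ is a Gaussian vector with covariance tending to $I$, plus a term tending to zero in $L^2$. This holds uniformly over those times as $L\to\infty$. Both $\Psi_i$ and $D_i^2$ are almost everywhere continuous functions of $(v,W_i)$ with quadratic growth. Their means therefore converge uniformly to the Gaussian values. For large $L$ this gives $\bar c<\rho-k\bar\delta$. Since $D_i$ is bounded, the controller is stabilizing. ∎

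## Appendix C: Construction for Proposition 3.4

We combine level-crossing sampling [16] with the energy efficiency of rare pulses [17]. Fix $\epsilon\in(0,\frac12)$, let $\Lambda$ be small, and put
$$a=e^\Lambda,\qquad\ell=\log(1/\Lambda),\qquad b=(1+2\epsilon)\sqrt{2\ell}.$$

An observer keeps an estimate $\hat Z_i$ of $Z_i=GX_i$. Let $r_i=(Z_i-\hat Z_i)/\Lambda$, and let $k_i$ be $r_i$ rounded toward zero. Send $\Phi_i=\hat Z_i+bk_i$, so that $D_i=bk_i-\Lambda r_i$.

The observer sees $bk_i+W_i$. It decides $\hat k_i=0$ if this has modulus at most $(1+\epsilon)\sqrt{2\ell}$. Otherwise $\hat k_i$ is the integer nearest to $k_i+W_i/b$. It then sets $\hat Z_{i+1}=a(\hat Z_i+\Lambda\hat k_i)$. Thus
$$r_{i+1}=a(r_i-\hat k_i),\qquad|\hat k_i-k_i|\le1+|W_i|/b,\qquad|r_{i+1}|\le a(2+|W_i|/b).$$
In particular $\sup_i\mathbb ED_i^2<\infty$, so the controller is stabilizing.

Define
$$w_i=\mathbb E\big[(2+|W_i|/b)^2;\ \hat k_i\ne k_i\big],\qquad f_i=\mathbb P\big(k_i\ne0,\ \hat k_{i-1}=k_{i-1},\ \hat k_i=k_i\big),$$
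and let $\bar w$ and $\bar f$ be their upper time averages. Then $\mathbb P(k_i\ne0)\le f_i+w_{i-1}+w_i$.

A wrong decision requires $|W_i|>(1+\epsilon)\sqrt{2\ell}$ when $k_i=0$, and $|W_i|\ge\epsilon\sqrt{2\ell}$ otherwise. Gaussian tail bounds give
$$\bar w\le O\big(\Lambda^{(1+\epsilon)^2}\big)+O\big(\Lambda^{\epsilon^2}\big)(\bar f+2\bar w). \tag{19}$$

Consider $\mathcal V_i=\log\max\{|r_i|,\Lambda\}\ge-\ell$. A correct decision gives $|r_{i+1}|<a$ and $\mathcal V_{i+1}\le\mathcal V_i+\Lambda$. On the event defining $f_i$ we have $1\le|r_i|<a$, so $|r_{i+1}|\le a(a-1)\le2\Lambda$. There $\mathcal V$ drops by at least $\ell-\log2$. Wrong decisions add at most $(\ell+1)w_i$ to the mean increment.

Since $\mathcal V$ is bounded below, summing the increments gives
$$(\ell-\log2)\bar f\le\Lambda+(\ell+1)\bar w .$$
With (19), this yields $\bar f\le(1+o(1))\Lambda/\ell$ and $\bar w=o(\Lambda/\ell)$.

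After a correct decision, $|k_i|\le1$. Hence $\mathbb Ek_i^2\le\mathbb P(k_i\ne0)+a^2w_{i-1}$. Also $\mathbb E(\Lambda r_i)^2=O(\Lambda^2)$ for $i\ge1$. It follows that
$$\bar\delta\le(1+2\epsilon)^2(2+o(1))\Lambda,\qquad\bar c\le b^2\bar w=o(\Lambda).$$
Let $\epsilon$ tend to zero sufficiently slowly with $\Lambda$. ∎
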